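# SHARP THRESHOLDS FOR SEPARATING EXPONENTIALS FROM SPIKES AND ONE-LEVEL HAAR ATOMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ProSparse lists the sparse representations of a noiseless signal by running Prony's method on windows that contain no local atom. We determine how far such guarantees can be extended. Suppose that $N$ samples are the sum of $K$ spikes and $P$ exponentials with arbitrary non-zero nodes. If $N\ge P(K+2)$, there are at most $N^3$ such decompositions, and all of them can be found in polynomial time, in exact arithmetic with root finding. With one sample fewer there can be infinitely many. If $P(K+2)\le(1-\varepsilon)N$, their number is $O(\varepsilon^{-5})$ whatever the length of the signal, and it can be of order $\varepsilon^{-3}$.

For $K_p$ DCT atoms and $K_q$ one-level Haar atoms the condition becomes $2K_pK_q<N$, and equality cannot be allowed when $K_p$ is odd. We also construct signals with $K_pK_q$ close to $N/4$ that satisfy the published DCT-Haar bound of ProSparse, but for which its linear system is singular on every clean window.

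**Index Terms**— Sparse representation, Prony's method, list decoding, union of bases, frames.

## 1. INTRODUCTION

A signal that mixes oscillations with localised events is naturally described with two dictionaries. When it is very sparse, this description is unique and Basis Pursuit finds it [2]. Beyond that point one can still ask for a list of all sparse descriptions. We study when this list is finite, how long it can be, and when it can be computed.

Let $\mathbf y\in\mathbb C^N$ and consider

$$\mathbf y=[\boldsymbol\Phi,\boldsymbol\Psi]\,\mathbf x. \tag{1}$$

We call $\mathbf x$ $(K_p,K_q)$-sparse if it uses at most $K_p$ columns of $\boldsymbol\Phi$ and at most $K_q$ columns of $\boldsymbol\Psi$. For the Fourier and canonical bases, the ProSparse algorithm of Dragotti and Lu [3] lists all solutions with $K_pK_q<N/2$. It searches for a *clean* window, which is one that no atom of $\boldsymbol\Psi$ touches. Oñativia, Lu and Dragotti [1] adapted it to the DCT and one-level Haar bases, with the bound

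$$3K_pK_q+K_q<N, \tag{2}$$

and tested it on DCT frames, whose coherence is high.

For $P$ arbitrary exponentials and $K$ spikes, a clean window is guaranteed when $N\ge2P(K+1)$ [4], [5]. Kaltofen and Pernet [6] also use clean arithmetic progressions, provided that subsampling keeps the nodes distinct. The best bound we know for all $P$ and $K$ is that of Kaltofen and Yang [7]. They replace corrupted samples by unknowns, correct one error in $3P$ samples and two in $4P$, and obtain $N=\lfloor 4K/3+2\rfloor P$ by working in blocks. List sizes have been bounded in [8] under assumptions on the coherence and on the overlap between supports.

Here we obtain polynomial-time algorithms under the following conditions.

| Dictionary | Earlier condition | This paper |
|---|---|---|
| Arbitrary exponentials, spikes | $N\ge\lfloor 4K/3+2\rfloor P$ [7] | $N\ge P(K+2)$ |
| Fourier basis, spikes | $K_pK_q<N/2$ [3] | $K_pK_q<N$ |
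| DCT basis, Haar | (2), as stated in [1] | $2K_pK_q<N$ |
| DCT frame, Haar | about $4K_pK_q<N$, by the method of [3] | $2K_p(K_q+1)\le N$ |

The first condition is optimal for every $P$ and $K$, and the constants in the other three are optimal. At any fixed fraction of these bounds, the number of solutions is bounded independently of $N$ and of the redundancy of the frame. We also show that the argument given for (2) does not hold for all signals.

We borrow the symbolic sample from [7], and the interpolation and root-counting pattern of Section 4 from Sudan's decoder [10]. Several examples are built from the Dirac comb [9]. The main new point is that one unknown suffices for any number of errors, because a second, distant gap always forces a non-trivial equation on it.

Running times count exact arithmetic operations, zero tests and calls to a univariate root finder, as is usual for Prony's method. We make no claim about noise.

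## 2. RECONSTRUCTION FROM CLEAN WINDOWS

### 2.1. Exponentials and local atoms

We identify a polynomial in $z$ with its sequence of coefficients and write $*$ for convolution. All intervals are intervals of integers.

Let $b\in\{1,2\}$. A *local atom* at position $t\in b\mathbb Z$ is $z^t\psi(z)$. For $b=1$ we take $\psi=1$, which gives the canonical basis. For $b=2$ we take $\psi=(1\pm z)/\sqrt2$, which gives the one-level Haar basis. In Sections 2–4, $N$ and $P$ are positive multiples of $b$.

Let $\mathcal E_P$ be the set of sequences

$$f[n]=\sum_{k=1}^{P}a_ku_k^n,\qquad n\in\mathbb Z,$$

with $a_k\in\mathbb C$ and $u_k\in\mathbb C\setminus\{0\}$. Given $\mathbf y$ and $K$, let $\mathcal L$ be the set of $f\in\mathcal E_P$ whose residual $e=y-f$ on $[0,N)$ is a combination of at most $K$ local atoms.

By the Vandermonde determinant, a member of $\mathcal E_P$ with $P$ consecutive zeros vanishes. This has two standard consequences.

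* **(A)** If $f\in\mathcal E_P$ and $h*f$ has $P$ consecutive zeros, then $h*f=0$.
* **(B)** Any $2P$ consecutive samples determine $f\in\mathcal E_P$. Prony's method computes it.

Note also that a sequence with $f[n+P]=\eta f[n]$, $\eta\ne0$, belongs to $\mathcal E_P$. Its nodes are $P$-th roots of $\eta$.

### 2.2. The gaps between the atoms

Let $f\in\mathcal L$ have its local atoms at $t_1\le\dots\le t_k$, where $k\le K$. Put $t_0=-b$, $t_{k+1}=N$ and

$$s_j=t_{j+1}-t_j-P,\qquad 0\le j\le k.$$

Each $s_j$ is a multiple of $b$. The $j$-th *gap* $[t_j+b,t_{j+1})$ is clean, and has $P+s_j-b$ samples when this number is non-negative. Moreover,

$$\sum_j s_j=N+b-P(k+1)>P+\big(N-P(K+2)\big). \tag{3}$$

Let $\bar s_j=\min(s_j,P)$, let $\bar s_{k+1}=0$, and define

$$v_j=\max\{0,\ \min(\bar s_j,\ \bar s_j+\bar s_{j+1})\}.$$

**Lemma 1.** *We have $0\le v_j\le P$ and $\sum_j v_j\ge\sum_j\bar s_j$.*

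*Proof.* The first claim is immediate. For the second, sum the inequalities $v_j\ge\max(\bar s_j,0)+\min(\bar s_{j+1},0)$. ∎

## 3. EXTENSION TO WINDOWS WITH ONE LOCAL ATOM

### 3.1. Prony's method with an unknown amplitude

**Lemma 2.** *Fix an atom $z^t\psi$ and a window $W=[w,w+2P)\subset[0,N)$ with $b\mid w$ and $w+P\le t<w+2P$. Consider the $f\in\mathcal L$ whose residual*

* *equals a multiple of this atom on $W$, and*
* *vanishes on some $[d,d+P)\subset[0,N)$ with $b\mid d$ and $d>t$.*

*A list of fewer than $P(K+2)^2$ sequences that contains all of them can be computed in polynomial time.*

*Proof.* Let $c$ be an indeterminate and put $g[n]=y[n]-c\,\psi[n-t]$ on $W$. For each $f$ as above there is a number $c_*$ with $g|_{c=c_*}=f$ on $W$. By (B), it suffices to list the possible values of $c_*$.

Over the field $\mathbb C(c)$, consider the $P$ equations

$$\sum_{l=0}^{P}h_l\,g[n-l]=0,\qquad w+P\le n<w+2P. \tag{4}$$

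At $c=c_*$ they have a solution with $h_0=1$, namely $\prod_k(1-u_kz)$.

Suppose first that (4) has no solution with $h_0\neq0$ over $\mathbb C(c)$. Then deleting the column of $h_0$ lowers the rank of the matrix over $\mathbb C(c)$, but not at $c_*$. The rank of the whole matrix therefore drops at $c_*$. Hence $c_*$ is a root of any fixed non-zero minor of maximal size, which leaves at most $P$ values.

Otherwise Cramer's rule gives a solution whose entries $h_l$ are polynomials of degree at most $P$, with $\theta=h_0\ne0$. We put the roots of $\theta$ on the list and assume from now on that $\theta(c_*)\ne0$.

Extend $g$ to $[w,N)$ by the recurrence (4). By (A), the filter $h(c_*)$ annihilates $f$, so $g|_{c=c_*}=f$ on all of $[w,N)$. Expand $y-g$ on this interval in local atoms. Let $r_0=c,r_1,r_2,\dots$ be the coefficients that are not identically zero, in order of position.

We claim that some $r_l$ vanishes at $c_*$. If none does, then $y-g$ is identically zero on $[d,d+P)$, as it is on $[t-P,t)$. Since $h*g=0$ on $[t,N)$,

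$$\Big(\sum_l h_lz^l\Big)\Big(\sum_{t\le n<d}(y[n]-g[n])z^n\Big)=\sum_{t\le n<d+P}(h*y)[n]\,z^n. \tag{5}$$

Compare degrees in $c$, where the degree of a fraction is that of its numerator minus that of its denominator. The second factor contains the term $c\,\psi[0]z^t$, so its degree is at least one. The degree of the right-hand side is at most that of the first factor, because $y$ does not depend on $c$. This contradiction proves the claim.

At most $K$ of the $r_l$ are non-zero at $c_*$. Thus $c_*$ is a zero of some $r_l$ with $l\le K$.

It remains to bound the degrees. To the right of $W$, each $g[n]$ either equals the constant $y[n]$ or is obtained from earlier terms with one division by $\theta$. By induction, at the $i$-th such index with $g[n]\ne y[n]$, the product $\theta^ig[n]$ is a polynomial of degree at most $iP+1$. Since $b\le2$, the numerator of $r_l$ has degree at most $2lP+1$. The list therefore has at most

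$$P+\sum_{l=0}^K(2lP+1)<P(K+2)^2$$

entries. We stop the recurrence once $r_K$ is known or the data end, so all polynomials involved have degree $O(N)$. ∎

### 3.2. The threshold

**Proposition 1.** *If $N\ge P(K+2)$, then for every $\mathbf y$ we have $|\mathcal L|\le N^3$, and $\mathcal L$ can be computed in time polynomial in $N$.*

*Proof.* Let $f\in\mathcal L$. If some $s_j>P$, there is a clean window of $2P$ samples. Prony's method, applied to every window, gives at most $N$ candidates of this kind.

Otherwise $\bar s_j=s_j$ for all $j\le k$. By (3) and Lemma 1, $\sum_j v_j>P$, so there are $j<j'$ with $v_j,v_{j'}>0$. In particular $s_j$, $s_j+s_{j+1}$ and $s_{j'}$ are all at least $b$. Put

$$w=t_j+b,\qquad t=t_{j+1},\qquad d=t_{j'}+b.$$

Then $w+P\le t<w+2P\le t_{j+2}$, and $[d,d+P)$ is clean. So Lemma 2 applies to $f$.

There are $N$ atoms and at most $P$ windows for each. The total number of candidates is at most

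$$N+NP\big(P(K+2)^2-1\big)\le N^3.$$

We keep those whose residual has at most $K$ atoms. ∎

Neither the condition nor the exponent three can be improved.

**Proposition 2.** *(i) If $N<P(K+2)$, there is a signal for which $\mathcal L$ contains infinitely many sequences with pairwise disjoint sets of nodes, all on the unit circle.*

*(ii) For $b=P=1$ and $N=K+2$, there is a signal with $|\mathcal L|=(N^3-N)/6$.*

*Proof.* (i) For $|\eta|=1$ let

$$f_\eta[n]=\sum_{j\in\mathbb Z}\eta^j\,\psi[n-(j+1)P+b].$$

This sequence lies in $\mathcal E_P$, and its nodes satisfy $u^P=\eta$. Only the terms with $0\le j\le K$ can meet $[0,N)$. Take $\mathbf y$ to be the term $j=0$. Then every $f_\eta$ is in $\mathcal L$.

(ii) Let $y[n]=2^{n^2}$. For $s<t$, exactly $t-s$ sequences $au^n$ agree with $y$ at both $s$ and $t$. None agrees at three points, since $\log y[n]$ is strictly convex. Finally, $\sum_{0\le s<t<N}(t-s)=(N^3-N)/6$. ∎

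**Remark 1.** In a Fourier frame with $M$ atoms, where $P\mid M$, part (i) gives $M/P$ solutions with different supports. Thus $N\ge P(K+2)$ is exactly the condition under which the list size is bounded independently of the redundancy.

## 4. THE NUMBER OF REPRESENTATIONS

Away from the threshold the list is much shorter. To prove this, we let the unknown of Lemma 2 be a polynomial of small degree. It then describes the amplitude of the atom together with its exact position.

### 4.1. Prony's method with an unknown delay

We use Bézout's theorem on $\mathbb P^1\times\mathbb P^1$ [11] in the following form. If $F_1,F_2\in\mathbb C[z,X]$ are coprime, with $\deg_zF_i\le d_i$ and $\deg_XF_i\le m_i$, then

$$\dim\mathbb C[z,X]/(F_1,F_2)\le d_1m_2+d_2m_1.$$

**Lemma 3.** *Let $P,\lambda,m,d,\nu$ be positive integers. Put $G=m\lambda$, $R=P+4\lambda$ and $\omega=\lambda/(8\nu)$, and assume that*

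$$m\ge4,\qquad G\le P,\qquad d+2R\le\nu\lambda.$$

*Let $y$ be a sequence on $\mathbb Z$ and let $\psi$ be a polynomial with $\psi(0)\neq0$. Then at most $5\nu$ sequences $f\in\mathcal E_P$ have a residual $e=y-f$ such that*

* *$e=\gamma\psi$ on $[G-P-R,G)$ for some polynomial $\gamma(z)$ of degree at most $\omega$, and*
* *$e=0$ on $[d,d+R)$.*

*Proof.* Choose one $\gamma$ for each $f$. By (B), different $f$ have different $\gamma$. The assumptions give $2m+1\le\nu$, and hence $(m+1)\omega\le\lambda$.

*Step 1: one filter for all solutions.* We seek $H(z,X)=\sum_{k=0}^mH_k(z)X^k$ with $\deg H_k<P+3\lambda$. With $H_{-1}=H_{m+1}=0$, we require for $0\le k\le m+1$ that

$$H_k*y=H_{k-1}*\psi\quad\text{on }[G-P-\lambda,\,G), \tag{6}$$

$$H_k*y=0\quad\text{on }[d+R-\lambda,\,d+R). \tag{7}$$

Each $k\le m$ contributes $P+2\lambda$ homogeneous equations, and $k=m+1$ contributes only $G=m\lambda$ non-trivial ones. There are $(m+1)(P+3\lambda)$ unknowns, so a solution $H\ne0$ exists.

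For a given $f$, the filter $h=H(z,\gamma(z))$ has degree at most $R$, and

$$h*(y-\gamma\psi)=\sum_{k=0}^{m+1}\gamma^k*(H_k*y-H_{k-1}*\psi).$$

On $[G-P,G)$ the left-hand side equals $h*f$. The right-hand side vanishes there, by (6) and because $\deg\gamma^k\le\lambda$. By (A), $h*f=0$, so $h*y=h*e$.

Let $E$ be the restriction of $e$ to $[0,d)$. Let $B_k$ be the restriction of $H_k*y$ to $[0,d+R)$, and put $B=\sum_kB_kX^k$. We restrict the identity $h*y=h*e$ to $[0,d+R)$.

The residual vanishes on $[-R,0)$ and on $[d,d+R)$, so the right-hand side becomes $hE$. By (6) and (7), $H_k*y$ vanishes on $[-\lambda,0)$ and on $[d+R-\lambda,d+R)$, so its restriction commutes with multiplication by $\gamma^k$. We obtain

$$B(z,\gamma)=H(z,\gamma)\,E,\qquad E\equiv\gamma\psi\pmod{z^G}. \tag{8}$$

Also $\deg_XB\le\deg_XH$, since $H_k=0$ implies $B_k=0$.

Write $H=\Gamma H'$ and $B=\Gamma B'$ with $H',B'$ coprime. At most $m$ of the $\gamma$ satisfy $\Gamma(z,\gamma)=0$, and we set them aside. For the others,

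$$B'(z,\gamma)=pE,\qquad\text{where } p=H'(z,\gamma). \tag{9}$$

*Step 2: few of the polynomials $p$ have small degree.* Let $m'=\deg_XH'\le m$, and let $\Lambda(z)\ne0$ be the coefficient of $X^{m'}$ in $H'$. Take any $m'+2$ of the remaining solutions and put $\Pi_i=\prod_{j\ne i}(\gamma_i-\gamma_j)$. Lagrange's formula for the coefficient of $X^{m'+1}$, applied to $XH'$ and to $B'$, gives

$$\Lambda=\sum_i\frac{\gamma_ip_i}{\Pi_i},\qquad 0=\sum_i\frac{p_iE_i}{\Pi_i}. \tag{10}$$

Hence $\psi\Lambda=\sum_ip_i(\gamma_i\psi-E_i)/\Pi_i$. By (8) and $\deg\Pi_i\le\lambda$, this vanishes at $z=0$ to order at least $G-\lambda$. As $\psi(0)\neq0$, it follows that $\deg\Lambda\ge G-\lambda$.

The first identity in (10) now forces $\deg p_i\ge G-2\lambda\ge G/2$ for some $i$. So at most $m+1$ of the remaining solutions have $p=0$ or $\deg p<G/2$.

*Step 3: the other solutions are roots of one polynomial.* By Bézout's theorem,

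$$\dim\mathbb C[z,X]/(H',B')\le m(d+2R)\le\nu G.$$

Counting monomials shows that the ideal $(H',B')$ contains some $Q\ne0$ with $\deg_zQ\le G/4$ and $\deg_XQ\le4\nu$. By (9), $p$ divides $Q(z,\gamma)$, whose degree is at most $G/4+4\nu\omega<G/2$. So $\deg p\ge G/2$ implies $Q(z,\gamma)=0$, which holds for at most $4\nu$ polynomials $\gamma$.

The total is at most $m+(m+1)+4\nu\le5\nu$. ∎

### 4.2. A bound that does not depend on the length

**Proposition 3.** *There is an absolute constant $C$ such that, if $\varepsilon>0$ and $P(K+2)\le(1-\varepsilon)N$, then $|\mathcal L|\le C\varepsilon^{-5}$ for every $\mathbf y$.*

*Proof.* Suppose first that $\sum_j(s_j-\bar s_j)\ge\varepsilon N/2$. Then $f$ has at least $\varepsilon N/(2b)$ clean windows of length $2P$ that start at multiples of $b$. There are at most $N/b$ such windows, and by (B) each is clean for at most one $f$. This accounts for at most $2/\varepsilon$ solutions.

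For every other solution, (3) and Lemma 1 give $\sum_jv_j\ge P+\varepsilon N/2$. Writing $n(i)=\#\{j:v_j\ge i\}$, we have

$$\sum_{i=1}^P\big(n(i)-1\big)\ge\frac{\varepsilon N}2,\qquad n(i)-1\le K\le\frac NP. \tag{11}$$

*Step 1: choosing a scale.* For a power of two $\lambda\in[1,P]$ put

$$\xi=\frac{32\lambda}{\varepsilon P},\qquad \kappa=\frac NP\,\xi^{-6/5}.$$

Some such $\lambda$ satisfies $n(\lambda)-1\ge\kappa$. Otherwise, as $n(i)$ is non-increasing, the sum in (11) would be at most

$$\frac NP\int_0^\infty\min\Big\{1,\Big(\frac{16u}{\varepsilon P}\Big)^{-6/5}\Big\}\,du=\frac{3\varepsilon N}{8}.$$

By (11), this $\lambda$ has $\xi\ge1$. We now fix $\lambda$ and count the solutions with $n(\lambda)-1\ge\kappa$. Put

$$\nu=\Big\lceil\frac{120N}{\kappa\lambda}\Big\rceil=O(\varepsilon^{-1}\xi^{1/5}),\qquad\omega=\frac\lambda{8\nu}.$$

Consider the pairs $j<j'$ of consecutive members of $\{j:v_j\ge\lambda\}$. Their spans $t_{j'}-t_j$ exceed $P$ and add up to at most $N$. Hence at least $\kappa/2$ pairs have span at most $2N/\kappa$. We call these pairs *short*.

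*Step 2: a short pair gives an instance of Lemma 3.* To leave room for rounding, extend $y$ by zero and insert fifteen zeros between consecutive samples of $y$ and of $f$. Then $f\in\mathcal E_{P'}$ with $P'=16P$, and the shape of an atom becomes $\psi(z^{16})$. The $i$-th gap, if non-empty, becomes a clean run of $16(P+s_i-b+1)-1$ samples.

Let $\tau=16t_{j+1}$. Let $A$ be the length of run $j$, which ends just before $\tau$, and let $A'=16(t_{j+2}-t_{j+1})$. Every multiple $s\ge\lambda$ of $b$ satisfies $16(s-b+1)-1\ge7\lambda$. So $v_j\ge\lambda$ implies

$$A\ge P'+7\lambda,\qquad A+A'\ge2P'+7\lambda,\qquad A'\ge16\lambda.$$

In the same way, run $j'$ has at least $P'+7\lambda$ samples. We choose three numbers:

* $o$ is $\tau$ rounded down to a multiple of $\lfloor\omega\rfloor+1$;
* $G$ is $\min(A',P')$ rounded down to a multiple of $\lambda$;
* $d$ is the least multiple of $\lambda$ for which $o+d$ lies in run $j'$.

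Let $R=P'+4\lambda$. We have $16\lambda\le G\le P'$, $0\le\tau-o\le\omega$ and $A+G\ge2P'+6\lambda$. Thus $o+[G-P'-R,G)$ lies in $[\tau-A,\tau+A')$, where the residual consists of the atom at $\tau$ alone. The interval $o+[d,d+R)$ is clean, and

$$d+2R\le16(t_{j'}-t_j)+32P+10\lambda\le60(t_{j'}-t_j)\le\nu\lambda.$$

Lemma 3 therefore applies with origin $o$ and with $P'$ in place of $P$. Each label $(o,\psi,G,d)$ is shared by at most $5\nu$ solutions.

*Step 3: counting labels.* There are $O(N\nu/\lambda)$ origins, at most two shapes, $O(P/\lambda)$ values of $G$ and at most $\nu$ values of $d$. The short pairs of one solution have different origins, because their values of $\tau$ are more than $P'$ apart. Each solution thus has at least $\kappa/2$ labels, and the number of solutions is

$$O\Big(\frac{N\nu}{\lambda}\cdot\frac P\lambda\cdot\nu\cdot\frac{\nu}{\kappa}\Big)=O\Big(\frac{\nu^4P}\lambda\Big)=O\big(\varepsilon^{-5}\xi^{-1/5}\big).$$

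The values $\xi\ge1$ form a geometric progression of ratio two. Summing over them completes the proof. ∎

A polynomial dependence on $1/\varepsilon$ is necessary, even in the Fourier basis.

**Proposition 4.** *Let $b=1$, $P\ge1$ and $0<\varepsilon\le1/3$. For infinitely many $N$ there are $K$ and $\mathbf y$ with $P(K+2)\le(1-\varepsilon)N$ such that $\mathcal L$ has at least $c\,\varepsilon^{-3}$ members whose nodes are $N$-th roots of unity. Here $c>0$ is absolute.*

*Proof.* Let $A=\lfloor1/(3\varepsilon)\rfloor$ and let $J$ be a multiple of $3\cdot A!$. Put $N=PJ$ and $K=J-J/A$. Then

$$1-\frac{P(K+2)}N=\frac1A-\frac2J\ge\varepsilon.$$

Let $y[n]$ be one if $P\mid n$ and zero otherwise. Take a root of unity $\eta$ of order $a\le A$ and an integer $0\le i<a$. Define $f[jP]=\eta^{j-i}$, and $f[n]=0$ when $P\nmid n$.

This sequence is in $\mathcal E_P$, its nodes satisfy $u^N=1$, and it differs from $y$ at $J-J/a\le K$ samples. Different pairs $(\eta,i)$ give different sequences. Their number is $\sum_{a\le A}a\varphi(a)\sim2A^3/\pi^2$, where $\varphi$ is Euler's function. ∎

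**Remark 2.** Proposition 3 cannot be deduced from coherence. The Hadamard and canonical bases have the same coherence as the Fourier and canonical bases. Yet in that dictionary the constant signal has at least $N$ representations that are $(1,N/2)$-sparse, one for each Hadamard atom.

## 5. UNIONS OF BASES AND FRAMES

### 5.1. Recovery conditions

As in [1], the DCT frame of size $N\times M$, with $M\ge N$, has atoms proportional to

$$\cos\frac{\pi\ell(n+1/2)}M,\qquad 0\le\ell<M.$$

The case $M=N$ is the DCT basis. Whenever the Haar basis is used, it has one level and $N$ is even.

**Proposition 5.** *Fix $1\le K_p\le N$ and $K_q\ge0$. For every $\mathbf y$, all $(K_p,K_q)$-sparse solutions of (1) can be listed, in time polynomial in the size of the dictionary, in each of the following cases:*

1. *Fourier and canonical bases, with $K_pK_q<N$;*
2. *DCT and Haar bases, with $2K_pK_q<N$;*
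3. *any DCT frame and the Haar basis, with $2K_p(K_q+1)\le N$.*

*If the left-hand side of the condition is at most $(1-\varepsilon)N$, there are $O(\varepsilon^{-5})$ solutions, with an absolute implied constant.*

*Proof.* In case 1, repeat $\mathbf y$ a total of $T=4K_p$ times. The new signal has length $TN$, with $P=K_p$ and $K=TK_q$. Then $P(K+2)=T(K_pK_q+\tfrac12)$.

In case 2 we use the symmetric extension $\mathbf y_{\rm ext}$ of [1], which is $\mathbf y$ followed by its mirror image. A cosine extends to a $2N$-periodic sum of at most two exponentials. The mirror image of a Haar atom is a Haar atom, up to sign. Repeating $\mathbf y_{\rm ext}$ a total of $T=4K_p$ times gives length $2TN$, with $P=2K_p$ and $K=2TK_q$. Then $P(K+2)=2T(2K_pK_q+\tfrac12)$.

In case 3 the atoms are still invariant under $n\mapsto-1-n$. Reflecting at the left end gives length $2N$, with $P=2K_p$ and $K=2K_q$. Then $P(K+2)=4K_p(K_q+1)$.

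In each case Proposition 1 applies to the extended signal. Under the last hypothesis, Proposition 3 applies with $\varepsilon/2$. Different solutions $\mathbf x$ give different sequences $f$ on $\mathbb Z$. We compute $\mathcal L$ and keep the members that come from a $(K_p,K_q)$-sparse $\mathbf x$. ∎

### 5.2. Optimality

In case 1, the Dirac comb gives infinitely many solutions whenever $K_pK_q=N$ [9]. For the other cases, let $a$ be odd and define

$$g[n]=\begin{cases}1&\text{if } n\equiv a-1\text{ or }a \pmod{2a},\\0&\text{otherwise.}\end{cases}$$

Since $a-1$ is even, $g$ is a combination of low-pass Haar atoms. It is also $2a$-periodic and invariant under $n\mapsto-1-n$. Expanding its restriction to $[0,a)$ in the DCT basis of size $a$ therefore gives, for all $n$,

$$g[n]=\sum_{k=0}^{a-1}\alpha_k\cos\frac{\pi k(n+1/2)}a. \tag{12}$$

Here $\alpha_k$ is a positive multiple of $(-1)^k\cos\frac{\pi k}{2a}$, so it is non-zero.

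**Proposition 6.** *Let $K_p$ be an odd divisor of $M$ and suppose that $K_p(2K_q+1)>N$. Then some signal has infinitely many $(K_p,K_q)$-sparse representations in the $N\times M$ DCT frame and the Haar basis. In particular, this holds for the DCT basis whenever $K_p$ is odd and $2K_pK_q=N$.*

*Proof.* Take $a=K_p$. On $[0,N)$, the sequence $g$ is a combination of at most $K_q$ Haar atoms. By (12) it is also a combination of $K_p$ atoms of the frame. Every affine combination of these two representations is another one. ∎

### 5.3. The limit of clean windows

The bound (2) is derived from [1, Lemma 1], which states that $3K$ consecutive samples determine the frequencies of $K$ conjugate pairs of exponentials. This fails for some amplitudes. For instance, $\sin(\alpha n)/\sin\alpha$ has the samples $-1,0,1$ at $n=-1,0,1$ for every $\alpha\in(0,\pi)$. The next example shows that such a failure can affect all clean windows at once.

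**Proposition 7.** *Let $a\ge7$ be odd, $K_q\ge2$, $N=2aK_q$ and $K_p=(a+1)/2$. Then (2) holds and $K_pK_q=(1+1/a)N/4$. There is a signal with exactly one $(K_p,K_q)$-sparse representation $\mathbf x$ in the DCT and Haar bases, and with the following properties.*

*(i) At all clean samples, $\mathbf y_{\rm ext}$ equals one fixed combination of $K_p-1$ cosines, none of which occurs in $\mathbf x$. The annihilation equations of all clean windows, taken together, are solved by infinitely many symmetric filters with $2K_p+1$ taps and $h_0=1$.*

*(ii) The DFT of $\mathbf y_{\rm ext}$ has no window of $4K_q$ entries that is free of the spikes produced by the cosines. The dual step of [1] needs $8K_q$.*

*Proof.* Condition (2) reduces to $a>5$. Let $S=\{1,3,\dots,a-2\}\cup\{a-1\}$, so that $|S|=K_p$. Split (12) as $g=f_1+f_2$, where $f_1$ collects the terms with $k\in S$. Let $\psi_1,\dots,\psi_{K_q}$ be the high-pass Haar atoms that lie on the support of $g$, and put

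$$\mathbf y=f_1+\sum_i\beta_i\psi_i,\qquad\beta_i\ne0.$$

At every clean sample $g=0$, so $y_{\rm ext}=f_1=-f_2$. For every $\zeta$, the filter

$$(1+\zeta z+z^2)\prod_{\substack{0\le k<a\\k\notin S}}\Big(1-2z\cos\frac{\pi k}a+z^2\Big)$$

annihilates $f_2$. This proves (i).

In the DFT of $\mathbf y_{\rm ext}$, the cosines occupy the positions $\pm2K_qk$, $k\in S$, modulo $4aK_q$. Consecutive positions are at most $4K_q$ apart, which proves (ii).

It remains to choose $\beta$ so that the representation is unique. For each set $\mathcal T$ of $K_p$ cosines and $K_q$ Haar atoms, the $\beta$ with $\mathbf y\in\operatorname{span}\mathcal T$ form an affine subspace, possibly empty. Choose $\beta$ outside the finitely many such subspaces that are proper. Then $\mathbf y\in\operatorname{span}\mathcal T$ implies that $f_1$ and every $\psi_i$ lie in $\operatorname{span}\mathcal T$.

We have $2K_p(K_q+1)<N$. By Proposition 5, the zero signal has only finitely many $(K_p,K_q+1)$-sparse representations, so $\mathcal T\cup\{\psi_i\}$ is linearly independent. Hence $\psi_i\in\mathcal T$, and the Haar atoms of $\mathcal T$ are exactly the $\psi_i$.

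Each cosine of $f_1$ takes equal values on the two samples of $\psi_i$, so it is orthogonal to $\psi_i$. If one of these cosines were missing from $\mathcal T$, it would be orthogonal to $\operatorname{span}\mathcal T$ and therefore to $f_1$, which is false. Thus $\mathcal T$ is determined, and so are the coefficients. ∎

**Remark 3.** When $4K_pK_q<N$, some cyclic gap of $\mathbf y_{\rm ext}$ has at least $4K_p$ samples and (B) applies. So $1/4$ is the exact worst-case constant for determining the filter from the linear equations of clean windows. Proposition 5 establishes polynomial-time recovery in the range (2) and beyond it. We do not obtain the running time $O(N^3)$ stated in [1].

## 6. CONCLUSIONS

Allowing one local atom inside the Prony window asymptotically doubles the range of clean-window recovery, and reaches the point where the list of solutions can become infinite. For arbitrary exponentials and spikes the exact condition is $N\ge P(K+2)$. For the DCT and one-level Haar bases, the best bound on $K_pK_q/N$ that holds for all even $N$ is $1/2$.

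At relative distance $\varepsilon$ from the threshold, the worst-case number of decompositions into exponentials and spikes lies between the orders $\varepsilon^{-3}$ and $\varepsilon^{-5}$. We have not determined the exact exponent. Our DCT examples rely on odd divisors of $N$, so a larger constant may hold for special lengths when both sparsity levels are large.
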